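# The Critical Smoothness 4/3 for Strong Stationarity in Planar Elliptic MPECs with Control Constraints and Gaussian Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Control constraints can prevent a minimizer of an obstacle control problem from being strongly stationary. We determine exactly when this is possible for the Laplacian on a bounded planar domain and a Gaussian obstacle of smoothness $s\in(1,2)$ that is negative on the boundary and positive somewhere inside. If $s\le 4/3$, then almost surely strict complementarity holds at all bounded controls simultaneously. Limiting variational calculus, penalization of the control constraints, and regularization of the lower-level problem then all yield strong stationarity, for every target and all bounded control bounds. If $s>4/3$, then almost surely there are continuous bounds and a target for which the unique minimizer is not strongly stationary. For controls in $L^q$, $2<q\le\infty$, the control-to-state map is almost surely everywhere differentiable precisely when $s\le 4/3-2/(3q)$.

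## 1 Introduction

Hintermüller, Mordukhovich and Surowiec [13] developed three ways of deriving multiplier rules for elliptic mathematical programs with equilibrium constraints (MPECs) under control constraints, and asked how selective they are. The methods led to three different systems, none of which reaches strong stationarity. The authors also observed that the primal optimality condition can be dualized when the directional derivative of the solution map is linear [13, Corollary 2.2], an assumption they considered restrictive.

We ask when this assumption holds at *every* admissible control. For continuously differentiable Gaussian obstacles in the plane, the answer is a sharp phase transition.

We consider the MPEC

$$
\begin{aligned}
&\min\ \tfrac12\|y-y_d\|_{L^2}^2+\tfrac\alpha2\|u\|_{L^2}^2\quad\text{over }(u,y)\in L^2(\Omega)\times V\\
&\text{s.t. }\ u\in U_{ad}:=\{u\mid a\le u\le b\text{ a.e.}\},\qquad Ay+N_M(y)\ni u .
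\end{aligned}\tag{1}
$$

Here $\Omega\subset\mathbb R^2$ is a bounded domain, $V=H^1_0(\Omega)$ carries the norm $\|\nabla\cdot\|_{L^2}$, and $A=-\Delta$. The data satisfy $\alpha>0$, $y_d\in L^2(\Omega)$, and $a\le b$ in $L^\infty(\Omega)$. Finally, $M=\{y\in V\mid y\ge\psi\}$ with $\psi\in C^1(D)$, where $D$ is a closed square containing $\overline\Omega$ in its interior. We choose units so that $\operatorname{diam}D\le1$. The obstacle $\psi$ is called *proper* if $\psi<0$ on $\partial\Omega$ and $\psi>0$ somewhere in $\Omega$.

A set is *polar* if it has capacity zero, and "q.e." means outside a polar set. Elements of $V$ are taken quasi-continuous. Let $S:H^{-1}(\Omega)\to V$ be the solution map of the lower-level problem. For $y=S(z)$, the multiplier $\xi=Ay-z$ is a nonnegative measure. It does not charge polar sets and is concentrated on $\mathcal A=\{y=\psi\}$. The critical cone is

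$$
\mathcal K=\{d\in V\mid d\ge0\text{ q.e. on }\mathcal A,\ \langle\xi,d\rangle=0\}.
$$

We call $z$ *regular* if $\mathcal K$ is a subspace, that is, if $\mathcal K=\{d\in V\mid d=0\text{ q.e. on }\mathcal A\}$. This is equivalent to strict complementarity and to Gâteaux differentiability of $S$ at $z$ [17, Lemma 2.6].

**Definition 1.1 (Weak and Strong Stationarity).** Let $u\in U_{ad}$ and $y=S(u)$. Suppose that $(p,\lambda,\sigma)\in V\times H^{-1}(\Omega)\times L^2(\Omega)$ solves

$$
\alpha u+p+\sigma=0,\qquad Ap+\lambda=y-y_d, \tag{2}
$$

with $\sigma\in N_{U_{ad}}(u)$. Then $u$ is *weakly stationary* if $\langle\xi,|p|\rangle=0$ and $\langle\lambda,d\rangle=0$ for all $d\in V$ vanishing q.e. on $\mathcal A$. It is *strongly stationary* if $p\in\mathcal K$ and $\langle\lambda,d\rangle\ge0$ for all $d\in\mathcal K$.

These are the capacitary versions of the concepts. The corresponding C- and M-stationarity conditions lie between them [11].

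Throughout, $\ell(r):=1+\max\{0,\log(1/r)\}$.

**Definition 1.2 (Gaussian Obstacles).** Let $0<\kappa<1$ and $s=1+\kappa$. A Gaussian random element $\psi$ of $C^1(D)$, with arbitrary mean, is a *Gaussian obstacle of smoothness $s$* if:

- **(G1)** almost surely there is a $C$ such that $|\nabla\psi(x)-\nabla\psi(x')|\le Cr^\kappa\ell(r)$ whenever $|x-x'|\le r\le1$;
- **(G2)** restriction to $D$ maps $H^{s+1}(\mathbb R^2)$ continuously into the Cameron–Martin space $\mathcal H$ of $\psi$.

The main example is $\psi=\psi_0+\varepsilon\zeta$, where $\psi_0\in C^2(D)$, $\varepsilon>0$, and $\zeta$ is the Matérn field with spectral density $(1+|\omega|^2)^{-s-1}$. The Cameron–Martin space of $\zeta$ is $H^{s+1}(\mathbb R^2)$, and (G1) follows from Dudley's bound [3, Chapter 1]. If $\psi_0$ is proper, then so is $\psi$, with probability tending to one as $\varepsilon\to0$.

**Theorem 1.3 (Critical Smoothness for Differentiability).** *Let $\psi$ be a Gaussian obstacle of smoothness $s\in(1,2)$, and let $2<q\le\infty$. The following holds almost surely on the event that $\psi$ is proper.*

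*(i) If $s\le\frac43-\frac2{3q}$, then every $u\in L^q(\Omega)$ is regular, and $S:L^q(\Omega)\to V$ is continuously Fréchet differentiable.*

*(ii) If $s>\frac43-\frac2{3q}$, then $S:L^q(\Omega)\to V$ fails to be Gâteaux differentiable at some point.*

**Theorem 1.4 (Critical Smoothness for Strong Stationarity).** *Let $\psi$ be a Gaussian obstacle of smoothness $s\in(1,2)$. The following holds almost surely on the event that $\psi$ is proper.*

*(i) If $s\le4/3$, then for all $\alpha,y_d,a,b$ simultaneously, every local minimizer and every weakly stationary point of (1) is strongly stationary. All three approaches of [13] yield strong stationarity, in the sense of Proposition 2.2.*

*(ii) If $s>4/3$, then for every $\alpha>0$ there are continuous bounds $a<b$ and a target $y_d$, depending on $\psi$, such that the unique minimizer of (1) is not strongly stationary.*

The threshold has a simple explanation. Put $\theta=1-2/q$. In a disc of radius $R$ around a contact point, an $L^q$ control can tilt the state by about $R^\theta$. The gradient of the obstacle changes by this amount over the distance $R^{\theta/\kappa}$, and the two parameters of the tilt suffice to produce a triple contact at that scale. So the number of contact points can triple whenever $\log(1/R)$ is multiplied by $\theta/\kappa$. The resulting Cantor set has positive capacity exactly when $\theta/\kappa<3$. We prove that this strategy can be carried out and that no control does better.

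We briefly describe earlier work. Mignot [14] proved that $S$ is directionally differentiable and that the regular points are dense. Wachsmuth [19] obtained strong stationarity under conditions on the control bounds and gave counterexamples without them. Generalized derivatives of $S$ and their relation to penalty methods are studied in [17, 5], and C-stationarity for risk-averse problems with random data in [4]. Generic regularity of free boundaries [10] concerns almost every member of a family of problems. Here the control may depend on the realization of the obstacle, so no member may be excluded. In this respect Theorem 1.3(i) resembles pathwise regularization by noise [8].

On the probabilistic side, the closest results known to us are one-dimensional. They concern convex minorants of integrated Brownian and fractional Brownian motion [18, 15], Lipschitz minorants [1], and sets on which fractional Brownian motion is exceptionally regular [6].

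Section 2 treats stationarity at regular controls. Section 3 bounds the sets on which a smoother function can touch $\psi$ from above, and Section 4 applies this bound to biactive sets. Section 5 contains the matching construction, and Section 6 compares the outcomes.

## 2 Preliminaries and Stationarity at Regular Controls

In this section $\psi$ is a fixed proper obstacle. By [14], $d=S'(z;h)$ is characterized by

$$
d\in\mathcal K,\qquad\langle Ad-h,d\rangle=0,\qquad\langle Ad-h,v\rangle\ge0\quad\forall v\in\mathcal K. \tag{3}
$$

At a regular point, $S'(z)$ is therefore linear and self-adjoint.

Let $\Pi$ be the $L^2$-projection onto $U_{ad}$. The three approaches of [13] are the following.

1. *Limiting calculus* gives $0\in\alpha u+D^*S(u)(y-y_d)+N_{U_{ad}}(u)$, where $D^*S$ is the limiting coderivative.
2. *Control penalization* replaces the control constraints by the cost $\frac\gamma2\|u-\Pi u\|_{L^2}^2$. Local minimizers satisfy the strong stationarity system with $\sigma=\gamma(u-\Pi u)$; see [14] and [13, Theorem 4.3].
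3. *Regularization* [12] replaces the lower-level problem by $Ay-\beta^{-1}\max_\varepsilon(0,\psi-y)=u$. Here $\max_\varepsilon(0,t)=\int_0^{t_+}\min\{1,t'/\varepsilon\}\,dt'$ and $0<\varepsilon\le\beta$. KKT points satisfy (2) with $\sigma\in N_{U_{ad}}(u)$ and $\lambda=\beta^{-1}\max_\varepsilon'(0,\psi-y)\,p$.

The next lemma uses the pointwise convexity of the solution maps, a device also exploited in [9].

**Lemma 2.1 (Convergence of Derivatives).** *Let either $S_k=S$ for all $k$, or let $S_k$ be regularized solution maps with $\beta_k\to0$. If $z$ is regular and $z_k\to z$, $h_k\to h$ in $H^{-1}(\Omega)$, then $S_k'(z_k;h_k)\to S'(z)h$ in $V$.*

*Proof.* The maps $S_k$ are nonexpansive and directionally differentiable, and they converge pointwise to $S$ [5, Section 2]. They are pointwise convex by the comparison principle. Thus $d_k=S_k'(z_k;h_k)$ is bounded in $V$, and for $t>0$

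$$
\frac{S_k(z_k)-S_k(z_k-th_k)}t\le d_k\le\frac{S_k(z_k+th_k)-S_k(z_k)}t\quad\text{a.e.}
$$

Letting $k\to\infty$ and then $t\to0$ gives $d_k\rightharpoonup d:=S'(z)h$. The convergence is strong because $\|d_k\|_V^2\le\langle h_k,d_k\rangle\to\langle h,d\rangle=\|d\|_V^2$. ∎

**Proposition 2.2 (Agreement of the Three Approaches).** *Suppose that every $u\in U_{ad}$ is regular.*

*(a) Weak stationarity, strong stationarity and the limiting condition are equivalent, and they hold at every local minimizer.*

*(b) Let $(u_k,y_k,p_k)$ be strongly stationary for the penalized problems with $\gamma_k\to\infty$, or KKT points of the regularized problems with $\beta_k\to0$. Then a subsequence converges strongly in $L^2(\Omega)\times V\times V$ to a strongly stationary triple for (1).*

*Proof.* (a) Weak stationarity gives $|p|\in\mathcal K$. By regularity, $p\in\mathcal K$ and $\lambda$ annihilates $\mathcal K$. Hence weak and strong stationarity are both equivalent to

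$$
0\in\alpha u+S'(u)(y-y_d)+N_{U_{ad}}(u),
$$

which is the usual necessary condition for the reduced problem.

Next suppose that $z_k\to u$ and $g_k\rightharpoonup g$ in $H^{-1}(\Omega)$, that $p_k\rightharpoonup p$ in $V$, and that

$$
\langle h,p_k\rangle\le\langle g_k,S_k'(z_k;h)\rangle\quad\forall h\in H^{-1}(\Omega). \tag{4}
$$

Lemma 2.1 then gives $p=S'(u)g$. Every element of $D^*S(u)(g)$ is such a limit, with $S_k=S$. This set is nonempty because $S$ is Lipschitz [16, Theorem 1.90 and Corollary 2.25], so it equals $\{S'(u)g\}$.

(b) Put $g_k=y_k-y_d$ and $e_k=u_k-\Pi u_k$. In both cases $\langle\lambda_k,p_k\rangle\ge0$, so $\|p_k\|_V^2\le(g_k,p_k)_{L^2}$. Moreover (4) holds with $z_k=u_k$, by (3) in the first case and by the adjoint equation in the second.

In the second case $e_k=0$. In the first, $(\alpha+\gamma_k)e_k=-\alpha\Pi u_k-p_k$ and $\|p_k\|_V\le C(1+\|e_k\|_{L^2})$, so $e_k\to0$. Along a subsequence, therefore, $u_k\rightharpoonup u\in U_{ad}$, $y_k\to y=S(u)$, and $p_k\rightharpoonup p=S'(u)(y-y_d)$.

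Since $\limsup\|p_k\|_V^2\le(y-y_d,p)_{L^2}=\|p\|_V^2$, the adjoint states converge strongly. Finally, $\sigma_k\in N_{U_{ad}}(\Pi u_k)$ gives $\Pi u_k=\Pi(-p_k/\alpha-e_k)$. Hence $u_k\to u=\Pi(-p/\alpha)$. ∎

## 3 The Size of Tangency Sets via Gaussian Shifts

Let $\psi$ be a Gaussian obstacle of smoothness $s=1+\kappa$. Fix $\theta\in(\kappa,1]$ and put

$$
\tau=\frac\theta\kappa,\qquad\nu=\frac{\log3}{\log\tau},\qquad T_x(z)=\psi(x)+\nabla\psi(x)\cdot(z-x).
$$

**Definition 3.1 (Tangency Sets).** A set $E\subset D$ is a *$\theta$-tangency set* if, for some $L$, all $x,x'\in E$ and all $z\in D$,

$$
\psi(z)-T_x(z)\le L|z-x|^{1+\theta}\ell(|z-x|), \tag{5}
$$

$$
|\nabla\psi(x)-\nabla\psi(x')|\le L|x-x'|^\theta\ell(|x-x'|). \tag{6}
$$

The sum of $\psi(x')-T_x(x')$ and $\psi(x)-T_{x'}(x)$ is $(\nabla\psi(x')-\nabla\psi(x))\cdot(x'-x)$. Hence (5) and (6) imply

$$
|\psi(x')-T_x(x')|\le2L|x-x'|^{1+\theta}\ell(|x-x'|)\qquad(x,x'\in E). \tag{7}
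$$

**Theorem 3.2 (Size of Tangency Sets).** *Almost surely, every $\theta$-tangency set can be covered by $O(\ell(r)^\nu)$ discs of radius $r$ as $r\to0$.*

For a large integer $m$ we write

$$
\rho=e^{-m},\qquad\mu=m^{2/3},\qquad\Lambda=e^{\sqrt m}.
$$

Every power of $m$ is negligible compared with $\Lambda$, and every power of $\Lambda$ is negligible compared with $e^{\mu}$. Let $\mathcal G_m$ be a maximal $\rho$-separated subset of $D$, and let $\mathcal S_m$ be a maximal $\rho^\kappa$-separated subset of $\{P\in\mathbb R^2\mid|P|\le m\}$. Each has at most $e^{3m}$ elements.

For $j\in\{1,2\}$, we call $c\in\mathcal G_m$ a *$(P,j)$-peak* of a function $\varphi$ if

$$
\varphi(z)-\varphi(c)-P\cdot(z-c)\le j\Lambda^{-1}|z-c|^s\quad\text{for all }z\in D\text{ with }\rho e^{\mu}\le|z-c|\le e^{-\mu}.
$$

We also record a consequence of (G2). If $\chi$ is smooth and supported in the unit disc, and $r\le1$, then by scaling

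$$
\|\chi((\cdot-c)/r)\|_{\mathcal H}\le Cr^{-s}\|\chi\|_{C^3}. \tag{8}
$$

**Lemma 3.3 (Tangency Points Give Peaks).** *Fix a realization satisfying (G1) and a constant $L$. For all large $m$, if $x$ satisfies (5), $c\in\mathcal G_m$, $|c-x|\le\rho$ and $|P-\nabla\psi(x)|\le\rho^\kappa$, then $c$ is a $(P,1)$-peak of $\psi$.*

*Proof.* Let $r=|z-c|\in[\rho e^\mu,e^{-\mu}]$. The quantity to be estimated equals

$$
[\psi(z)-T_x(z)]-[\psi(c)-T_x(c)]+(\nabla\psi(x)-P)\cdot(z-c).
$$

It is at most $Cm(r^{1+\theta}+\rho^s+\rho^\kappa r)\le Cm(e^{-(\theta-\kappa)\mu}+e^{-\kappa\mu})r^s$. ∎

Let $Z_m$ be the maximum, over $P\in\mathcal S_m$, of the number of $(P,2)$-peaks of $\psi$. Put $n=\lceil\nu\rceil+2$.

**Lemma 3.4 (Few Peaks for Each Slope).** *For large $m$, $\ \mathbb P(Z_m>e^{5\mu})\le\exp(-m^{n+2})$.*

*Proof.* Put $K=\Lambda^{1/8}$ and $k=m^{n+2}$. Consider the radii $R=e^{-\mu}K^{-l}/10$, $l=0,1,\dots$, for which $r:=R/K\ge10\rho e^\mu$. There are at most $8\sqrt m$ of them.

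Suppose that a disc of radius $R$ contains $(P,2)$-peaks $c_0,\dots,c_k$ at mutual distances at least $r$. Choose points $z_j$ in a fixed maximal $r/10$-separated subset of $D$ with $|z_j-c_j|\le r/10$, and set

$$
M_j=\max\{\psi(z)-P\cdot z\mid z\in D,\ |z-z_j|\le r/10\}.
$$

The peak inequalities at $c_0$ and $c_j$ give

$$
|M_j-M_0|\le2\Lambda^{-1}(3R)^s,\qquad j=1,\dots,k. \tag{9}
$$

We estimate the probability of (9) for fixed $P$ and $z_0,\dots,z_k$. For $1\le j\le k$, take a standard bump $\chi_j$ equal to one on $B(z_j,r/10)$ and supported in $B(z_j,r/5)$. Orthogonal projection in $\mathcal H$ gives

$$
\psi=\sum_{j=1}^kg_j\chi_j+\psi^\perp,
$$

where $g$ is independent of $\psi^\perp$ and is Gaussian with covariance the inverse of the Gram matrix of the $\chi_j$. By Hadamard's inequality and (8), the density of $g$ is at most $(Cr^{-s})^k$. Since $M_j-M_0-g_j$ depends only on $\psi^\perp$, the probability of (9) is at most $(C\Lambda^{-1}K^s)^k$.

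There are at most $e^{7m}(CK^2)^k$ choices of $P,R,z_0,\dots,z_k$. The probability that some such family of peaks exists is therefore at most $e^{7m}(C\Lambda^{-1/2})^k\le e^{-k}$.

Outside this event, the $(P,2)$-peaks in any disc of radius $R$ are covered by $k$ discs of radius $R/K$. We start with $Ce^{2\mu}$ discs covering $D$ and iterate. The final discs contain at most $CK^2e^{2\mu}$ points of $\mathcal G_m$ each. Hence $Z_m\le Ce^{4\mu}K^2k^{8\sqrt m}\le e^{5\mu}$. ∎

An *$m$-configuration* consists of an integer $N\le m^n$, integers $0=t_1\le\dots\le t_N\le m$, indices $\pi(i)<i$ for $2\le i\le N$, points $c_i\in\mathcal G_m$, and slopes $P_i\in\mathcal S_m$. With $r_i=e^{-t_i}$ and $\delta_i=\max\{r_i^\theta,\rho^\kappa\}$, we require

$$
|c_i-c_j|\ge r_i/2\quad(j<i),\qquad|P_i-P_{\pi(i)}|\le m^2\delta_i\quad(i\ge2). \tag{10}
$$

A function $\varphi$ *realizes* the configuration if each $c_i$ is a $(P_i,1)$-peak of $\varphi$ and

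$$
|\varphi(c_i)-\varphi(c_{\pi(i)})-P_{\pi(i)}\cdot(c_i-c_{\pi(i)})|\le m^2r_i\delta_i\qquad(i\ge2). \tag{11}
$$

**Lemma 3.5 (The Branching Inequality).** *Almost surely, for all large $m$, every $m$-configuration realized by $\psi$ satisfies*

$$
\kappa\sum_{i=1}^N(m-t_i)\le3\sum_{i=1}^N(\kappa m-\theta t_i)_++10N\mu. \tag{12}
$$

*Proof.* Write $X=\sum_i(\kappa m-\theta t_i)_+$ and $Y=\kappa\sum_i(m-t_i)$. Fix a configuration, and let $F$ be the set of functions realizing it.

*Step 1: shifts that preserve peaks.* For $i\ge2$, divide $[r_i/4,r_i/2]$ into $N$ equal intervals. One of them contains none of the distances $|c_j-c_i|$ in its interior. Let $\chi_i$ be a smooth radial function about $c_i$ that falls from one to zero across the middle third of this interval. Then $\chi_i(c_i)=1$ and $\chi_i(c_j)=0$ for $j<i$. Moreover, $\chi_i$ is constant on $B(c_j,r_i/(12N))$ for every $j$.

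For $\omega\in[0,1]^{N-1}$ put $h_\omega=\Lambda^{-2}\sum_{i\ge2}\omega_ir_i^s\chi_i$. For large $m$, all $j$ and all $z$,

$$
|h_\omega(z)-h_\omega(c_j)|\le N(12N)^s\Lambda^{-2}|z-c_j|^s\le\Lambda^{-1}|z-c_j|^s .
$$

Thus $\psi+h_\omega\in F$ implies that each $c_i$ is a $(P_i,2)$-peak of $\psi$. By (8) we also have $\|h_\omega\|_{\mathcal H}\le CN^4\Lambda^{-2}\le\Lambda^{-1}$.

*Step 2: the cost of (11).* The linear map $\omega\mapsto(h_\omega(c_i)-h_\omega(c_{\pi(i)}))_{i\ge2}$ is triangular with diagonal entries $\Lambda^{-2}r_i^s$. For fixed $\psi$, the set of $\omega$ for which $\psi+h_\omega$ satisfies (11) therefore has measure at most

$$
\prod_{i\ge2}2m^2\Lambda^2\delta_ir_i^{-\kappa}\le e^{N\mu+X-Y}.
$$

Here we used $\log(\delta_ir_i^{-\kappa})=(\kappa m-\theta t_i)_+-\kappa(m-t_i)$, which vanishes for $i=1$.

The Cameron–Martin theorem [7, Section 2.4] states that, for $h\in\mathcal H$,

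$$
\mathbb P(\psi\in F)=\mathbb E\big[\mathbf 1_F(\psi+h)\,e^{-W(h)-\|h\|_{\mathcal H}^2/2}\big],
$$

where $W(h)$ is centered Gaussian with variance $\|h\|_{\mathcal H}^2$. We take $h=h_\omega$ and estimate the part where $W(h)<-1$ by the Cauchy–Schwarz inequality. This gives

$$
\mathbb P(\psi\in F)\le e\,\mathbb P(\psi+h_\omega\in F)+2e^{-\Lambda^2/4}.
$$

Averaging over $\omega$ yields

$$
\mathbb P(\psi\in F)\le e^{1+N\mu+X-Y}\,\mathbb P\big(\text{each }c_i\text{ is a }(P_i,2)\text{-peak of }\psi\big)+2e^{-\Lambda^2/4}. \tag{13}
$$

*Step 3: summation.* Fix $N$, $(t_i)$ and $\pi$. By (10), there are at most $e^{N\mu+2X}$ choices of slopes. For given slopes, the sum over $(c_i)$ of the probabilities on the right of (13) is at most $\mathbb EZ_m^N$. By Lemma 3.4,

$$
\mathbb EZ_m^N\le e^{5N\mu}+e^{3mN-m^{n+2}}\le2e^{5N\mu}.
$$

There are at most $e^{N\mu}$ choices of $(t_i)$ and $\pi$, and at most $\exp(m^{n+2})$ configurations in total. If (12) fails, then $3X-Y<-10N\mu$. So the probability that $\psi$ realizes a configuration violating (12) is at most

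$$
\sum_{N\ge1}2e^{1-2N\mu}+2\exp(m^{n+2}-\Lambda^2/4).
$$

This is summable in $m$, and the Borel–Cantelli lemma applies. ∎

*Proof of Theorem 3.2.* Fix a realization satisfying (G1) and the conclusion of Lemma 3.5. Let $E$ be a tangency set with constant $L$. Its closure is one as well. Below, $m_0$ is a large number that depends on $\psi$, $\kappa$, $\theta$ and $L$, but not otherwise on $E$. After splitting $E$ into finitely many pieces, we may assume that $E$ is compact, infinite, and of diameter less than $e^{-m_0}$.

Choose $x_1\in E$. Inductively, let $x_i\in E$ maximize the distance $d_i$ to $\{x_1,\dots,x_{i-1}\}$, and let $x_{\pi(i)}$ be a nearest predecessor. Put $t_1=0$ and $t_i=\lceil\log(1/d_i)\rceil$ for $i\ge2$. This sequence is nondecreasing and tends to infinity. Define

$$
N(T)=\#\{i\mid t_i\le T\},\qquad I(T)=\sum_i(T-t_i)_+,\qquad J(T)=T^{-\nu-1}I(T).
$$

Then $E$ is covered by $N(T)$ discs of radius $e^{1-T}$, and $N(T)\le I(2T)/T$. It therefore suffices to prove

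$$
J(T)\le2-T^{-1/4}\qquad(T\ge1). \tag{14}
$$

For $T\le m_0$ this holds because $I(T)=T$. Let $T>m_0$, and put

$$
m=\lceil T+20T^{2/3}/\kappa\rceil,\qquad N=\min\{N(T),m^n\}.
$$

Then $m-10\mu/\kappa\ge T+1$. For $i\le N$, choose $c_i\in\mathcal G_m$ within $\rho$ of $x_i$ and $P_i\in\mathcal S_m$ within $\rho^\kappa$ of $\nabla\psi(x_i)$.

Condition (10) follows from $r_i\ge4\rho$ and (6). By (G1), (6) and (7), the left side of (11) with $\varphi=\psi$ is at most $Cm(r_i^{1+\theta}+\rho^s+\rho^\kappa r_i)\le m^2r_i\delta_i$. Together with Lemma 3.3, this shows that $\psi$ realizes the configuration. Since $\tau^\nu=3$, inequality (12) gives

$$
\sum_{i\le N}(T+1-t_i)\le3\tau I(m/\tau)=J(m/\tau)\,m^{\nu+1}.
$$

Fix $\vartheta\in(1/\tau,1)$. For large $m_0$ we have $1\le m/\tau\le\vartheta T$. Suppose that (14) holds up to $\vartheta T$. Then $N\le2m^{\nu+1}<m^n$, so $N=N(T)$. It follows that

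$$
J(T)\le\big(2-(\vartheta T)^{-1/4}\big)\big(1+CT^{-1/3}\big)\le2-T^{-1/4}.
$$

Induction over the intervals $[1,m_0\vartheta^{-k}]$ proves (14). ∎

## 4 Strict Complementarity via Potential Theory

The next result is deterministic. It shows that at q.e. biactive point the state is as smooth as the potential of the control, even though the obstacle is not.

**Proposition 4.1 (Biactive Points Are Tangency Points).** *Let $\psi\in C^1(D)$ be proper, let $u\in L^q(\Omega)$ with $2<q\le\infty$, and put $\theta=1-2/q$. If $d$ belongs to the critical cone at $u$, then $\mathcal A\cap\{d>0\}$ is covered by a polar set and countably many sets satisfying (5) and (6).*

*Proof.* Let $v$ be the Newtonian potential of $u$, extended by zero. Locally, $\nabla v$ has modulus of continuity $Cr^\theta\ell(r)$. The function $w=y-v$ satisfies $-\Delta w=\xi$, and we use its superharmonic representative. Then $y\ge\psi$ everywhere, with equality q.e. on $\mathcal A$ and hence $\xi$-a.e. Since $d\in\mathcal K$, we also have $d=0$ $\xi$-a.e.

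*Step 1: a growth bound.* If $y(z)=\psi(z)$, the Riesz formula and the Lipschitz continuity of $\psi-v$ give

$$
\frac{\log2}{2\pi}\,\xi(B(z,t))\le w(z)-\frac1{4\pi t}\int_{\partial B(z,2t)}w\le Ct .
$$

Consequently $\xi(B(z,t))\le Ct$ for all small discs centered in a given compact subset of $\Omega$.

*Step 2: rapid decay of $\xi$.* Quasi every $x$ is a Lebesgue point of $d$ and satisfies

$$
\int_{B(x,r)}|\nabla d|^2=o\big(1/\log(1/r)\big). \tag{15}
$$

Indeed, by the Vitali covering argument, (15) fails only on a set of Hausdorff measure zero for the gauge $1/\log(1/r)$. Such sets are polar; see [2, Sections 5.1 and 6.2] for this and for Lebesgue points. Fix such an $x$ with $y(x)=\psi(x)$ and $d(x)>0$.

Let $r$ be small, let $\xi_r$ be the restriction of $\xi$ to $B(x,r)$, and let $m_r$ be its mass. If $m_r>0$, Step 1 gives, for $z\in B(x,2r)$,

$$
0\le\int\log\frac1{|z-z'|}\,d\xi_r(z')\le\int_0^1\min\{m_r,Ct\}\frac{dt}t\le Cm_r\log\frac1{m_r}. \tag{16}
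$$

The Green function of $B(x,2r)$ is dominated by this kernel. Hence $\|\xi_r\|_{H^{-1}(B(x,2r))}^2\le Cm_r^2\log(1/m_r)$.

The function $\eta=\min\{1,(1-2d/d(x))_+\}$ equals one $\xi$-a.e. and vanishes on at least half of $B(x,2r)$. We test $\xi_r$ with $\chi\eta$, where $\chi$ is a standard cutoff between $B(x,r)$ and $B(x,2r)$. By Poincaré's inequality,

$$
m_r^2\le Cm_r^2\log(1/m_r)\int_{B(x,2r)}|\nabla d|^2 .
$$

In view of (15), $m_r$ decays faster than every power of $r$. In particular, $m_r=O(r^4)$.

*Step 3: expansion of the state.* Near $x$, the function $w$ is the sum of a harmonic function and the logarithmic potential of $\xi_{r_0}$, for a small $r_0$. Let $|z-x|=r/2$.

By (16), the potential of $\xi_r$ is $O(r^3)$ at both $x$ and $z$. Also $\int|z'-x|^{-1}d\xi_r(z')=O(r^3)$. Outside $B(x,r)$ we expand the kernel to first order at $x$. The remainder is at most $Cr^2\int|z'-x|^{-2}d\xi_{r_0}(z')$, and this integral is finite. Thus $w$ differs from an affine function by $O(|z-x|^2)$.

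It follows that $y$ is differentiable at $x$. Since $y-\psi$ has a minimum there, $\nabla y(x)=\nabla\psi(x)$. So, for some $j\in\mathbb N$,

$$
B(x,1/j)\subset\Omega,\qquad|y(z)-T_x(z)|\le j|z-x|^{1+\theta}\ell(|z-x|)\quad\text{on }B(x,1/j). \tag{17}
$$

Let $E_j$ be the set of points satisfying (17). Because $y\ge\psi$, it satisfies (5) with a suitable constant. If $x,x'\in E_j$ and $r=|x-x'|<1/(2j)$, then the affine function $T_x-T_{x'}$ is $O(r^{1+\theta}\ell(r))$ on $B(x,r)$. This gives (6). ∎

*Proof of Theorems 1.3(i) and 1.4(i).* With $\theta=1-2/q$, the hypothesis of Theorem 1.3(i) reads $\theta\ge3\kappa$, so $\nu\le1$.

By Theorem 3.2, a compact tangency set splits into at most $C\ell(r)$ Borel pieces of diameter at most $r$. For a probability measure $\varpi$ on it, the Cauchy–Schwarz inequality gives $(\varpi\otimes\varpi)\{|x-x'|\le r\}\ge1/(C\ell(r))$. Therefore

$$
\iint\log\frac1{|x-x'|}\,d\varpi\,d\varpi\ge\int_0^1\frac{dr}{Cr\ell(r)}=\infty .
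$$

Thus, almost surely, all tangency sets are polar. By Proposition 4.1, for every $u\in L^q(\Omega)$, every $d\in\mathcal K$ vanishes q.e. on $\mathcal A$. Hence $u$ is regular.

Since $L^q(\Omega)$ embeds compactly into $H^{-1}(\Omega)$, Lemma 2.1 shows that $u\mapsto S'(u)$ is continuous in the operator norm of $\mathcal L(L^q(\Omega),V)$. This proves Theorem 1.3(i). The case $q=\infty$ and Proposition 2.2 give Theorem 1.4(i). ∎

## 5 Biactive Sets via Triple Contacts

Again let $\kappa<\theta\le1$ and $\tau=\theta/\kappa$. We fix a proper realization that satisfies (G1) and has $Z_m\le e^{5\mu}$ for all large $m$. By Lemma 3.4, almost every proper realization qualifies. The rest of the argument is deterministic.

We first show that a contact point cannot travel far without jumping when its slope moves along a curve.

**Lemma 5.1 (Contact Points Must Jump).** *Let $L\ge1$ and $0<\eta<\min\{\frac12,1-\frac\kappa\theta\}$. The following holds for all sufficiently small $\delta$.*

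*Let $f\in C^{1,\theta}(\overline B)$ with $[\nabla f]_\theta\le L$, where $\overline B\subset D$ is a disc. Let $P(t)$, $0\le t\le\bar t$, be the graph of a $1$-Lipschitz function in some orthonormal coordinates, parametrized by the abscissa. Let $t\mapsto Y(t)\subset\overline B$ have closed graph and nonempty values of diameter at most $\delta$. Suppose that every $x\in Y(t)$ satisfies (5) and $\nabla\psi(x)=\nabla f(x)+P(t)$. Then*

$$
\operatorname{diam}\bigcup_tY(t)\le\delta^{1-\eta},\qquad\bar t\le\delta^{\kappa(1-2\eta)} .
$$

*Proof.* Call two points of the compact set $\bigcup_tY(t)$ equivalent if they are joined within it by a chain with steps at most $2\delta$. There are finitely many classes, each is closed, and each $Y(t)$ lies in one class. Since $[0,\bar t]$ is connected, there is only one class.

Put $R=\delta^{1-\eta}$ and $m=\lceil\log(1/\delta)\rceil$. If the diameter exceeds $R$, then a chain starting at some $x$ leaves $B(x,R)$. Consider its points before the first exit. Their nearest neighbors in $\mathcal G_m$ include at least $R/(C\delta)$ distinct points.

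On this part of the chain, $|\nabla f-\nabla f(x)|\le LR^\theta\le\rho^\kappa$ and $|\nabla\psi-\nabla\psi(x)|\le CmR^\kappa$. So the values of $\nabla\psi$ lie within $\rho^\kappa$ of a piece of a Lipschitz graph of diameter $CmR^\kappa$. Their nearest neighbors in $\mathcal S_m$ number at most $Cm(R/\delta)^\kappa$. Lemma 3.3 now gives

$$
\delta^{-\eta(1-\kappa)}=(R/\delta)^{1-\kappa}\le CmZ_m\le Cme^{5\mu},
$$

which is false for small $\delta$. This proves the first bound. The second follows from $\bar t\le|P(\bar t)-P(0)|\le CR^\kappa\ell(R)+LR^\theta$. ∎

**Lemma 5.2 (Splitting a Contact Point).** *Fix $\tau'>\tau$, $L_0\ge1$, and a disc $B_*=\overline B(x_*,2r_*)\subset\Omega$. There are $\varepsilon,C>0$ such that the following holds for all sufficiently small $R$.*

*Let $y\ge\psi$ in $\Omega$ with $\|y\|_{C^{1,\theta}(B_*)}\le L_0$. Let $y(x_0)=\psi(x_0)$ and $\overline B(x_0,R)\subset B(x_*,r_*)$. Then there is $w\in C_c^\infty(B(x_0,R))$ with $|D^2w|\le CR^{\theta-1+\varepsilon}$ such that $y+w\ge\psi$, with equality at three points of $B(x_0,R/2)$ whose mutual distances are at least $4R^{\tau'}$.*

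*Proof.* Choose $\varepsilon>0$, and $\eta$ as in Lemma 5.1, so small that

$$
\frac{\theta+2\varepsilon}{\kappa(1-\eta)(1-2\eta)}<\tau'.
$$

Put $\beta=R^{\theta-1+\varepsilon}$ and $\sigma=R^{\theta+2\varepsilon}$. Define $\delta_1$ and $\delta$ by

$$
\delta_1^{\kappa(1-2\eta)}=\sigma/4,\qquad\delta^{1-\eta}=\delta_1/40 .
$$

Then $\delta\ge4R^{\tau'}$ for small $R$.

*Step 1: tilting.* Let $Q_P(z)=\beta|z-x_0|^2+P\cdot(z-x_0)$. Denote by $M(P)$ the minimum of $y-\psi+Q_P$ on $\overline B(x_0,R)$, and by $X(P)$ the set of minimizers. For $|P|\le\sigma$ we have $-\beta R^2\le M(P)\le0$, and $Q_P>0$ outside $\overline B(x_0,R^{1+\varepsilon})$. In particular, $X(P)\subset\overline B(x_0,R^{1+\varepsilon})$.

Let $\chi$ be a standard cutoff between $B(x_0,R/2)$ and $B(x_0,R)$, and put $w_P=\chi\,(Q_P-M(P))$. Then $y+w_P\ge\psi$, with equality on $X(P)$. Moreover $|D^2w_P|\le C\beta$, and hence $\|w_P\|_{C^{1,\theta}}\le CR^\varepsilon$.

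Thus all points of $X(P)$ satisfy (5) with a constant independent of $y,x_0,R,P$. They also satisfy $\nabla\psi=\nabla f+P$, where $f=y+Q_0$.

It remains to find $|P|\le\sigma$ such that $X(P)$ contains three points at mutual distances at least $\delta$. Suppose that there is no such $P$.

*Step 2: a double contact.* Apply Lemma 5.1, with $\delta_1$ in place of $\delta$, to $X$ along a segment of length $\sigma/2$ starting at $0$. Since $\sigma/2>\delta_1^{\kappa(1-2\eta)}$, there are $|P_0|\le\sigma/2$ and $x',x''\in X(P_0)$ with $r:=|x'-x''|>\delta_1$.

Let $U',U''$ be the closed discs of radius $r/10$ about $x',x''$. Let $M'(P),M''(P)$ be the minima of $y-\psi+Q_P$ over them. For all vectors $P$ and $e$,

$$
\big|(M'-M'')(P+e)-(M'-M'')(P)-e\cdot(x'-x'')\big|\le|e|r/5 .
$$

Hence $\{M'=M''\}$ is a $1$-Lipschitz graph over the line orthogonal to $x'-x''$. Parametrize it by $P(t)$ with $P(0)=P_0$. For $0\le t\le\sigma/3$ we have $|P(t)|\le\sigma$.

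*Step 3: following the double contact.* Let $\bar t\in[0,\sigma/3]$ be maximal such that $M'(P(t))=M(P(t))$ for all $t\le\bar t$. For these $t$, both $X(P(t))\cap U'$ and $X(P(t))\cap U''$ are nonempty. By our supposition, both have diameter less than $\delta$. Lemma 5.1 shows that they stay within $r/40$ of $x'$ and $x''$, respectively, and that $\bar t\le\sigma/4$.

By the supposition again, every point of $X(P(\bar t))$ is within $\delta$ of one of these two sets. So $X(P(\bar t))$ lies in the interior of $U'\cup U''$. By upper semicontinuity, the same holds for slightly larger $t$. For those $t$ we have $M=M'=M''$ at $P(t)$, contradicting the maximality of $\bar t$. ∎

Let $\phi=A^{-1}1$, which is smooth, positive and bounded in $\Omega$. Since $\psi$ is proper, $u_*:=\max_\Omega\psi/\phi$ is positive and is attained at some $x_*\in\Omega$.

**Theorem 5.3 (Cantor Sets of Contact).** *Let $\tau'>\tau$ and $q_\theta=2/(1-\theta)\in(2,\infty]$. Every $L^{q_\theta}$-neighborhood of the constant $u_*$ contains a control $\bar u$ with the following properties.*

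*The state $\bar y=S(\bar u)$ has multiplier $\xi=0$. Its contact set contains a compact $\theta$-tangency set $E$ whose covering numbers are bounded below by a positive multiple of $\ell(r)^{\log3/\log\tau'}$. If $\tau'<3$, then $E$ is not polar and $\bar u$ is not regular. If $\theta=1$, then $\bar u\in C(\overline\Omega)$.*

In particular, the exponent $\nu$ in Theorem 3.2 is optimal.

*Proof.* Start with $y_0=u_*\phi$ and $E_0=\{x_*\}$. Fix a disc $B_*$ about $x_*$, and put $L_0=\|y_0\|_{C^{1,\theta}(B_*)}+1$. Let $R_0$ be small and $R_{k+1}=R_k^{\tau'}$.

Given $y_k$ and $E_k$, apply Lemma 5.2 with radius $R_k$ at each point of $E_k$, and add the resulting functions to $y_k$. Their supports are disjoint. We obtain $y_{k+1}\ge\psi$ and a set $E_{k+1}$ of $3^{k+1}$ contact points. The closed discs of radius $R_{k+1}$ about these points lie in the previous discs and are at least $2R_{k+1}$ apart. Furthermore,

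$$
\|y_{k+1}-y_k\|_{C^{1,\theta}}+\|A(y_{k+1}-y_k)\|_{L^{q_\theta}}\le C3^kR_k^\varepsilon .
$$

The sum of these bounds tends to zero with $R_0$. So the bound $L_0$ is preserved, and $y_k$ converges to some $\bar y\in M$ with $\bar u:=A\bar y$ as close to $u_*$ as required. Thus $\bar y=S(\bar u)$ and $\xi=0$. If $\theta=1$, then $Ay_k$ converges uniformly, so $\bar u$ is continuous.

We have $\bar y=\psi$ on $E=\bigcap_k\bigcup_{x\in E_k}\overline B(x,R_k)$. Since $\bar y\in C^{1,\theta}(B_*)$, this is a tangency set. It contains $3^k$ points at mutual distances at least $2R_k$, which gives the covering bound.

Give each disc of generation $k$ the mass $3^{-k}$. The resulting probability measure on $E$ has logarithmic energy at most

$$
\sum_k3^{-k}\log(1/R_{k+1})=\log(1/R_0)\sum_k3^{-k}(\tau')^{k+1}.
$$

For $\tau'<3$ this is finite, so $E$ is not polar. Then $\phi\in\mathcal K$ but $-\phi\notin\mathcal K$, and $\bar u$ is not regular. ∎

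*Proof of Theorem 1.3(ii).* The hypothesis reads $1-2/q<3\kappa$. Choose $\theta\in[1-2/q,1]$ with $\kappa<\theta<3\kappa$, and choose $\tau'\in(\theta/\kappa,3)$. Theorem 5.3 gives a nonregular $\bar u\in L^{q_\theta}(\Omega)\subset L^q(\Omega)$. The map $S'(\bar u;\cdot)$ is continuous and nonlinear on $H^{-1}(\Omega)$. It is therefore nonlinear on the dense subspace $L^q(\Omega)$. ∎

*Proof of Theorem 1.4(ii).* Take $\theta=1$, $\tau'\in(1/\kappa,3)$, and a continuous $\bar u\ge u_*/2$ from Theorem 5.3. As in the counterexamples of [19], we let a control bound be active on the biactive set. Put

$$
a=\bar u,\qquad b=\bar u+1,\qquad y_d=\bar y+c,\qquad 0<c\le\frac{\alpha u_*}{2\sup\phi}.
$$

For $u\in U_{ad}$ we have $A^{-1}u\ge\bar y\ge\psi$, so $S(u)=A^{-1}u$. On $U_{ad}$, the reduced objective thus agrees with a strictly convex quadratic functional. Its gradient at $\bar u=a$ is $\alpha\bar u-c\phi\ge0$. Hence $\bar u$ is the unique minimizer.

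Suppose that $\bar u$ is strongly stationary. Since $\xi=0$, the cone $\mathcal K$ contains all nonnegative elements of $V$, so $\lambda\ge0$. Then $Ap=-c-\lambda$ gives $p\le-c\phi<0$ q.e. in $\Omega$. But $p\in\mathcal K$ requires $p\ge0$ q.e. on the nonpolar set $E$, a contradiction. ∎

## 6 Conclusions and Comparisons

For proper Gaussian obstacles in the plane with $1<s\le4/3$, the three approaches of [13] almost surely all lead to strong stationarity. No condition on the bounds beyond boundedness is needed. The approximation methods require only stationary points of their subproblems, and their adjoint states converge strongly along subsequences. This applies to the Matérn perturbation of any proper $C^2$ obstacle, however small the amplitude.

For $4/3<s<2$, bounded controls can create biactive sets of positive capacity, and strong stationarity is no longer a necessary condition for all data. The bounds and the target in Theorem 1.4(ii) depend on the realization. We make no claim that strong stationarity fails for data fixed in advance.

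Dimension two enters in three places: the two tilt parameters that produce a triple contact, the logarithmic capacity that turns tripling into the condition $\theta/\kappa<3$, and the rapid decay of $\xi$ in Proposition 4.1. The last of these is not available from our argument in dimension three, which we have not treated.
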